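# Gap bootstrap with small fits: consistency for every array shape and minimax rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper concerns variance estimation for a massive periodic time series that is observed in $p$ time slots on each of $m$ days, with a gap of $q$ slots between days. Lahiri, Spiegelman, Appiah and Rilett (2012) proved that their Gap Bootstrap II is consistent when $p$ is fixed, $m$ and $q$ diverge, and the estimator is close to a known weighted average of row-wise estimators. We show that their method can diverge when $p$ grows. We then give a gap bootstrap that is consistent, under the same mixing and moment condition, whenever $m\ge2$ and $n=mp\to\infty$. It needs neither a gap nor the weights. For statistics of smoothness $s\ge2$, we determine the minimax risk among all procedures that refit the statistic on at most $b$ observations at a time, under finite-range dependence and under geometric mixing. In the latter case the risk is of order $(D/n)^{1/2}+b^{-(s-1)/2}$, where $D$ is the largest number of observations in $\lceil\log n\rceil$ consecutive slots. The new method attains both rates with $O(n)$ fits.

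## 1. Introduction

When a data set is very large, one may be able to compute an estimator once but not the hundreds of times that the bootstrap requires. Its standard error must then be obtained from fits to small parts of the data. This is harder for dependent and inhomogeneous data, since a small part need reflect neither the dependence nor the composition of the whole.

We consider the class of problems introduced by Lahiri, Spiegelman, Appiah and Rilett (2012), hereafter LSAR. Their leading example consists of traffic counts recorded during the same hours of many days. The data form an array with a row for each time slot and a column for each day. The main theorem of LSAR, their Theorem 4.2, shows that row-wise fits can be combined into a consistent estimator of the variance of the full-data estimator. It gives no rate, and it is proved for a fixed number of rows, in which case each row still contains a fixed fraction of the data.

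Several other scalable methods are available. For i.i.d. data, the bag of little bootstraps of Kleiner et al. (2014) is consistent for every diverging subset size. Zou et al. (2021) and Wu, Zhu and Wang (2023) use bias corrections to permit smaller subsamples. The subsampled double bootstrap of Sengupta, Volgushev and Shao (2016) and the scalable subsampling of Politis (2024) cover stationary time series by using stretches of consecutive observations. Block bootstraps for periodic series, including series with growing period, are studied by Leśkow and Synowiecki (2010) and Dudek et al. (2014); these generate resamples of full size. We know of no earlier result that treats general estimators on arrays of arbitrary shape by small fits, or that determines how small the fits can be for such data.

The idea of this paper is that *no single fit has to reproduce the dependence*. We insert one observation into a small i.i.d. resample, replace it by an observation from the same row on a distant day, and record the change in the estimate. Arranged in time order, these changes carry the dependence of the influence values and are free of the periodic mean. Two extrapolations, one in the size of the resample and one in the multiplicity of the inserted observation, give the optimal rate.

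Several ingredients are known. Influence values are extracted from bootstrap replicates by Efron (2014) and Wager, Hastie and Efron (2014). Extrapolation in the resample size goes back to Bickel and Yahav (1988), and our analysis of it follows the bias reduction arguments of Jiao and Han (2020) and Koltchinskii (2022). The lag window is that of Politis and Romano (1995). The lower bounds use Le Cam's method [cf. Tsybakov (2009)].

Section 2 gives the model and recalls the result of LSAR. Section 3 describes the method, Section 4 states the results and Section 5 discusses their limits. The conditions and all proofs are in the Appendix.

## 2. The gap model and the estimation problem

### 2.1. Data structure

Let $\{Y_v\}$ be a parent time series, of which we observe
$$X_{ip+j}=Y_{i(p+q)+j},\qquad j=1,\dots,p,\quad i=0,\dots,m-1 .$$
Here $m\ge2$, $p\ge1$, $q\ge0$ and $n=mp$. The columns $(X_{ip+1},\dots,X_{ip+p})$ are assumed throughout to form a stationary sequence. The rows may have different laws, and the law of the series may depend on $n$. We regard the row index as part of $X_t$, so that functions of $X_t$ may differ from row to row. The target is $\operatorname{Var}(\hat\theta_n)$, where $\hat\theta_n$ is a real estimator based on all the data.

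The strong mixing coefficient $\alpha(k)$ is the supremum of $|P(E\cap F)-P(E)P(F)|$ over $v$, $E\in\sigma(Y_i:i\le v)$ and $F\in\sigma(Y_i:i\ge v+k)$. We set $\alpha(0)=1$. The series is $m_0$-dependent if $\alpha(m_0+1)=0$. Define
$$D(\ell)=\text{the largest number of observed slots among }\ell\text{ consecutive slots of }\{Y_v\}.$$
This function is nondecreasing and subadditive. The observations $X_t$ and $X_{t+d}$ are at least $d+q\lfloor d/p\rfloor$ slots apart, and they are at least $\ell$ slots apart if $d\ge D(\ell)$.

### 2.2. Background

Let $\hat\theta_{jn}$ be the estimator computed from row $j$, and let $\hat\sigma_j^2$ be its i.i.d. bootstrap variance. Let $\tilde\theta^{(i)}_j$, $1\le i\le I=m-\ell+1$, be its versions on windows of $\ell$ consecutive days. Given weights $w_j\ge0$ with sum one, the Gap Bootstrap II estimator can be written as
$$\bar\tau_n^2=\frac1I\sum_{i=1}^I\Big\{\sum_{j=1}^pw_j\frac{\hat\sigma_j}{s_j}\big(\tilde\theta_j^{(i)}-\hat\theta_n\big)\Big\}^2,\qquad s_j^2=\frac1I\sum_{i=1}^I\big(\tilde\theta_j^{(i)}-\hat\theta_n\big)^2.\tag{2.1}$$
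For fixed $p$, LSAR show that $n[\bar\tau_n^2-\operatorname{Var}(\hat\theta_n)]\to0$ in probability under the following conditions.

- **(C.1)** The row-wise influence functions $\psi_j$ have mean zero and bounded moments of order $2+\delta$, and $\sum_k\alpha(k)^{\delta/(2+\delta)}<\infty$.
- **(C.2)** $\hat\theta_n-\sum_jw_j\hat\theta_{jn}=o(n^{-1/2})$ in $L^2$.
- **(C.3)** Each $\hat\theta_{jn}$, its bootstrap version and its window versions equal the parameter plus the corresponding average of $\psi_j$, up to remainders that are $o(m^{-1/2})$, $o(m^{-1/2})$ and $o(\ell^{-1/2})$ in $L^2$.
- **(C.4)** $q\to\infty$ and $p\sum_jw_j^2=O(1)$.

## 3. Resampling methodology

### 3.1. Basic framework

The rows are divided into *pools*. Each pool has a statistic $T$ that can be evaluated on small samples from it. Two choices are of interest.

- In the *pooled version*, the whole array is one pool and $T$ is the estimation algorithm itself. No weights are involved, and the rows need not estimate a common parameter.
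- In the *row-wise version*, row $j$ is a pool and its $T$ is $pw_j$ times the $j$th row-wise estimator of LSAR.

Let $N=p\lfloor m/2\rfloor$, so that $n/3\le N\le n/2$. For $t\le N$, the observations $X_t$ and $X_{t+N}$ lie in the same row. Choose positive integers $K$ (the order), $b\ge K^2$ (the fit size), $B$ (the number of replicates) and $L$ (the bandwidth). For $1\le r,i\le K$, put
$$k_r=r\lfloor b/K\rfloor,\qquad c_r=\frac{(-1)^{K-r}r^K}{r!\,(K-r)!},\qquad f_i=\frac{(-1)^{i-1}}{i}\binom Ki .$$
Taking $K$th differences of monomials gives
$$\sum_rc_rk_r^{-j}=\mathbf 1\{j=0\}\quad(0\le j<K),\qquad \sum_if_i\,i^{j}=\mathbf 1\{j=1\}\quad(1\le j\le K).\tag{3.1}$$

### 3.2. Gap Bootstrap III

*Steps:*

**(I)** Fix $t\le N$. For each $r$, draw $X_0^*,\dots,X^*_{k_r-K}$ with replacement from the pool containing $X_t$. Let $\mathcal S_{r,i}(x)$ be the sample of size $k_r$ consisting of $i$ copies of $x$, $K-i$ copies of $X_0^*$, and $X_1^*,\dots,X^*_{k_r-K}$. Its entries are listed in a uniformly random order, the same for all $i$ and $x$. Compute
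$$\sum_{r=1}^K\sum_{i=1}^Kc_rf_ik_r\big[T(\mathcal S_{r,i}(X_t))-T(\mathcal S_{r,i}(X_{t+N}))\big].\tag{3.2}$$

**(II)** Carry out Step (I) $2B$ times for each $t$, with independent draws throughout. Let $\Delta_t$ and $\Delta_t'$ be the averages of the first $B$ and the last $B$ values.

**(III)** With $\lambda(x)=\min\{1,(2-|x|)_+\}$, set
$$Q(x,y)=\frac1{2N}\sum_{t,u=1}^N\lambda\Big(\frac{t-u}L\Big)x_ty_u,\qquad \widehat V_n=\frac{Q(\Delta,\Delta')}n.\tag{3.3}$$

### 3.3. Some comments on Method III

**Remark 3.1.** The method uses at most $2BK^2n$ fits, each on at most $b$ observations, and it does not use $\hat\theta_n$. For $K=1$, (3.2) is $b$ times the change caused by exchanging one observation.

**Remark 3.2.** The two independent copies in (3.3) remove the Monte Carlo bias. A negative value of $\widehat V_n$ can be replaced by zero without increasing the error. For a vector parameter of fixed dimension, use symmetrized outer products in (3.3) and apply the results below to linear combinations.

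## 4. Theoretical results

### 4.1. Consistency

Conditions (G.1)–(G.4) are stated in the Appendix. They consist of the moment and mixing condition (C.1), asymptotic linearity of $\hat\theta_n$, asymptotic linearity of the small bootstrap fits, and a requirement on $B$ and $L$ that can always be met.

**Theorem 4.1.** *Let $K=1$, and let $m\ge2$, $p\ge1$ and $q\ge0$ vary in any way such that $n=mp\to\infty$. Under (G.1)–(G.4),*
$$n\,E\big|\widehat V_n-\operatorname{Var}(\hat\theta_n)\big|\to0 .$$
*If $p$ is fixed and (C.1)–(C.4) hold, then (G.1)–(G.4) hold for the row-wise version with $b=B=m$ and $L=p$.*

Thus Method III covers every case in which LSAR proved Method II consistent. It also covers series with no gap, and arrays with only two very long columns.

The requirement $m\ge2$ is necessary. For $m=1$, i.i.d. signs have the same law as a uniform mixture of deterministic sign sequences. Yet $n\operatorname{Var}(\bar X_n)$ is one for the former and zero for each of the latter.

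LSAR state without proof that their theorem extends to $p\to\infty$ if the remainders in (C.3) are $o(m^{-1/2})$ uniformly in $j$. The next result shows that it does not, so some change of method is needed.

**Proposition 4.2.** *Let the $Y_v$ be i.i.d. $N(0,1)$, and let every estimator be the sample variance with the sample size as divisor. Take $w_j=1/p$, $p=\lfloor m^{4/5}\rfloor$, $\ell=\lfloor m^{3/5}\rfloor$ and $q\to\infty$. Then (C.1)–(C.4) hold, and all remainders in (C.3) are $o(m^{-1/2})$ uniformly in $j$. However, $n\operatorname{Var}(\hat\theta_n)\to2$ while $n\bar\tau_n^2\to\infty$ in probability.*

### 4.2. Rate of convergence

Fix $s\ge2$, put $s_0=\lceil s\rceil-1$, and let $\mathbb H$ be a separable Hilbert space of infinite dimension. We call an estimator *$s$-smooth* if
$$T(x_1,\dots,x_k)=H\Big(k^{-1}\sum_{i=1}^k\phi(x_i)\Big),\qquad\hat\theta_n=T(X_1,\dots,X_n),$$
where $\phi$ takes values in the unit ball of $\mathbb H$, the Fréchet derivatives $H^{(1)},\dots,H^{(s_0)}$ have operator norm at most one, and $H^{(s_0)}$ is Hölder continuous with exponent $s-s_0$ and constant one. This is a dimension-free form of the smooth function model. Method III does not need to know $H$ or $\phi$.

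Let $a(d)$ be a nonincreasing bound on the strong mixing coefficients of the *observed* sequence $X_1,\dots,X_n$, with $a(0)=1$. Put
$$A=\sum_{d=0}^{n-1}a(d),\qquad A_2=\sum_{d=0}^{n-1}(d+1)^2a(d).$$

**Theorem 4.3.** *Let $\hat\theta_n$ be $s$-smooth. Use the pooled version with $K\ge s-1$, $B=1$ and $L\le\min\{N/3,\,Ab^{s-1}\}$. Then, with $C$ depending only on $s$ and $K$,*
$$n\,E\big|\widehat V_n-\operatorname{Var}(\hat\theta_n)\big|\le C\Big\{A\sqrt{L/n}+\sqrt{A_2/n}+\sum_{L<d<n}a(d)+A\,b^{-(s-1)/2}\Big\}.$$

The first three terms are the usual error bound for a lag-window estimator based on the true influence values. The last term is the cost of using small fits, and it does not grow with $L$.

### 4.3. Optimality

A *$b$-procedure* may use the data, the map $\phi$, external randomization and the single full-data value $\hat\theta_n$. It may also evaluate $H$ at any number of points of the form
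$$\sum_{t\in\mathcal I}y_t\phi(X_t),\qquad|\mathcal I|\le b,\quad y_t\in\mathbb R.$$
It has no other access to $H$. This class includes subsampling, the bag of little bootstraps and the subsampled double bootstrap with subsets of size $b$. It includes Method II when $b=m$.

For a class $\mathcal P$ of parent series, let
$$\mathcal R(\mathcal P)=\inf\ \sup\ n\,E\big|\widetilde V-\operatorname{Var}(\hat\theta_n)\big|,$$
where the infimum is over $b$-procedures $\widetilde V$, and the supremum is over $\mathcal P$ and all $s$-smooth estimators.

**Theorem 4.4.** *Let $m\ge2$, $p\ge1$, $q\ge0$ and $b\ge1$ be arbitrary.*

*(a) If $\mathcal P$ is the class of $m_0$-dependent series and $D=D(m_0+1)$, then*
$$\mathcal R(\mathcal P)\asymp D\big\{\sqrt{D/n}+b^{-(s-1)/2}\big\},$$
*with constants depending only on $s$.*

*(b) If $\mathcal P$ is the class with $\alpha(k)\le e^{-\kappa k}$ for all $k$, where $\kappa>0$, and $D=D(\lceil\log n\rceil)$, then*
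$$\mathcal R(\mathcal P)\asymp\sqrt{D/n}+b^{-(s-1)/2},$$
*with constants depending only on $s$ and $\kappa$.*

*Both rates are attained by Method III with $K=s_0$ and $B=1$, apart from degenerate cases in which the estimator zero attains them.*

Part (b) measures the value of the gap. If $p$ is bounded and $q\ge\log n$, the rate $n^{-1/2}$ is attainable if and only if $b\gtrsim n^{1/(s-1)}$. With no gap, the best rate is $(\log n/n)^{1/2}$, however large the fits are.

For independent columns with arbitrary dependence inside each column, we may take $a(d)=\mathbf 1\{d<p\}$ and $L=p$. For $m\ge6$, Theorem 4.3 then gives
$$m\,E\big|\widehat V_n-\operatorname{Var}(\hat\theta_n)\big|\le C\{m^{-1/2}+b^{-(s-1)/2}\}.$$
This is optimal, by part (a) with $m_0=q=p-1$. In particular, the fits may be far smaller than a single column.

## 5. Concluding remarks

Consistent variance estimation from small fits requires only two days of data and a large total sample. For smooth statistics, the gap and the fit size enter the optimal rate through separate terms.

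The results have three limits. First, the bandwidth is chosen from known bounds on the dependence or on the linearization error; we do not study data-driven choices. Second, the lower bound in $b$ uses features of dimension of order $b$, so it does not exclude faster rates for known features of fixed dimension. Third, if $\alpha(k)\le k^{-\gamma}$ with $\gamma>3$, Theorem 4.3 gives the rate $n^{-(\gamma-1)/(2\gamma-1)}+b^{-(s-1)/2}$. The second term is unavoidable by Theorem 4.4(a) with $m_0=0$, but we do not claim that the first is.

## Appendix: Proofs

We write $E_*$ and $\operatorname{Var}_*$ for moments given the data, and $C,c$ for positive constants. Let $U$ and $V$ be measurable with respect to $\sigma$-fields whose mixing coefficient is $\alpha$. We use two covariance inequalities. For real variables,
$$|\operatorname{Cov}(U,V)|\le C\alpha^{\delta/(2+\delta)}\|U\|_{2+\delta}\|V\|_{2+\delta}\tag{A.1}$$
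[Davydov (1968)]. For bounded variables in a separable Hilbert space,
$$|E\langle U,V\rangle-\langle EU,EV\rangle|\le C\alpha\|U\|_\infty\|V\|_\infty,\tag{A.2}$$
with an absolute constant [Dehling and Philipp (1982), Lemma 2.2].

### A.1. The quadratic form

For sequences indexed by $1,\dots,N$ and extended by zero, let
$$F_L(x,y)=\frac1{2N}\sum_{t,u}\Big(1-\frac{|t-u|}L\Big)_+x_ty_u=\frac1{2NL}\sum_{i\in\mathbb Z}\Big(\sum_{i<t\le i+L}x_t\Big)\Big(\sum_{i<t\le i+L}y_t\Big).$$
For $\mathbb H$-valued sequences, products are inner products. The form $F_L$ is nonnegative definite, and $Q=2F_{2L}-F_L$. Put $S(x)=F_L(x,x)+F_{2L}(x,x)$, and define the seminorm $\|x\|_S=\{ES(x)\}^{1/2}$. By the Cauchy–Schwarz inequality,
$$|Q(x,y)|\le2\{S(x)S(y)\}^{1/2},\qquad E|Q(x,y)|\le2\|x\|_S\|y\|_S,\qquad S(x)\le\frac{2L}N\sum_t\|x_t\|^2.\tag{A.3}$$

Given a real function $\psi$, write
$$\xi_t=\psi(X_t)-E\psi(X_t),\qquad\gamma(d)=\max_t|E\xi_t\xi_{t+d}|,\qquad v_n=n^{-1}\operatorname{Var}\Big(\sum_{t\le n}\xi_t\Big).$$
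Let $z_t=\psi(X_t)-\psi(X_{t+N})$. Since $p$ divides $N$, we have $z_t=\xi_t-\xi_{t+N}$. Sums over $d$ are restricted to $0\le d<n$.

**Lemma A.1.** *Let $3L\le N$. Then:*

*(i) $v_n+\|z\|_S^2\le C\sum_d\gamma(d)$.*

*(ii) $|EQ(z,z)-v_n|\le C\sum_{d>L}\gamma(d)+Cn^{-1}\sum_dd\,\gamma(d)$.*

*(iii) If $|\psi|\le1$, then $\operatorname{Var}Q(z,z)\le Cn^{-1}\big(A^2L+\min\{A_2,AL^2\}\big)$.*

*Proof.* Part (i) follows by expanding the squares.

For (ii), stationarity of the columns gives
$$EQ(z,z)=N^{-1}\sum_{t,u\le N}\lambda\Big(\frac{t-u}L\Big)\big(E\xi_t\xi_u-E\xi_t\xi_{u+N}\big).$$
The weight is one when $|t-u|\le L$. Whenever it is nonzero, $u+N-t>L$. Hence $|EQ(z,z)-v_N|\le3\sum_{d>L}\gamma(d)$, where $v_N=N^{-1}\operatorname{Var}(\sum_{t\le N}\xi_t)$.

Put $h=N/p$. The covariance of two column sums at lag $k\ge1$ has coefficient $2p^{-1}(1-k/m)_+$ in $v_n$ and $2p^{-1}(1-k/h)_+$ in $v_N$. These differ by at most $2k/N$. For $1\le j\le p$, the variables $\xi_j$ and $\xi_{j+d}$ are $\lfloor(j+d-1)/p\rfloor$ columns apart, and the sum of these integers over $j$ is $d$. Thus $|v_n-v_N|\le2N^{-1}\sum_dd\,\gamma(d)$, which proves (ii).

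For (iii), write $Q(z,z)=\sum_{t,u\le2N}M_{tu}\xi_t\xi_u$. The matrix $M$ is symmetric, its entries are at most $1/(2N)$ in absolute value, and each row has at most $8L$ nonzero entries. The covariance matrix $\Gamma$ of $\xi$ has operator norm at most $CA$. We have
$$\operatorname{Var}Q(z,z)=2\operatorname{tr}(M\Gamma M\Gamma)+\sum M_{t_1t_2}M_{t_3t_4}\operatorname{cum}(\xi_{t_1},\xi_{t_2},\xi_{t_3},\xi_{t_4}),$$
and the trace is at most $CA^2L/N$.

Let $d$ be the largest spacing of the four indices after sorting. Applying (A.2) across this spacing bounds the cumulant by $Ca(d)$. At most $Cn(d+1)^2$ quadruples have largest spacing $d$, so the cumulant sum is at most $CA_2/n$. Alternatively, $d\ge|t_1-t_3|/3$, and for given $t_1,t_3$ at most $64L^2$ pairs $(t_2,t_4)$ contribute. This gives the bound $CAL^2/n$. ∎

### A.2. Proof of consistency of Method III

#### A.2.1. Conditions

There are real functions $\psi=\psi_n$ and numbers $\varepsilon_n\to0$ with the following properties.

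- **(G.1)** For some $\delta>0$, $\sup_{n,t}E|\psi(X_t)|^{2+\delta}<\infty$. The mixing coefficients of the parent series are bounded by a nonincreasing sequence $\alpha(k)$, not depending on $n$, with $\sum_k\alpha(k)^{\delta/(2+\delta)}<\infty$.
- **(G.2)** $n\operatorname{Var}\{\hat\theta_n-n^{-1}\sum_t\psi(X_t)\}\to0$.
- **(G.3)** For every pool, if $X_1^*,\dots,X_b^*$ are drawn from it with replacement, then
$$b\,E\operatorname{Var}_*\Big\{T(X_1^*,\dots,X_b^*)-b^{-1}\sum_i\psi(X_i^*)\Big\}\le\varepsilon_n^2 .$$
- **(G.4)** $L+q\lfloor L/p\rfloor\to\infty$, $L^2/n\to0$ and $(L+b/B)\varepsilon_n^2\to0$.

Conditions (G.2) and (G.3) assume no differentiability. In the pooled version they also impose no relation between $\hat\theta_n$ and row-wise estimators. By contrast, (C.2) forces $p=o(m)$ even for the sample variance of i.i.d. normal data. Remark A.3 verifies (G.2) and (G.3) for smooth statistics and all array shapes. Condition (G.4) holds if $B=b$ and $L\to\infty$ slowly enough.

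#### A.2.2. Proofs

*Proof of Theorem 4.1.* Fix a pool with $n_0$ members. Let $R$ be the remainder in (G.3), centered at its conditional mean. Put $g_i(x)=E_*(R\mid X_i^*=x)$ and $\bar g=b^{-1}\sum_ig_i$. The variables $g_i(X_i^*)$ are projections of $R$ on mutually orthogonal subspaces. The inequalities of Jensen and Bessel therefore give
$$n_0^{-1}\sum_{t\in\text{pool}}\bar g(X_t)^2\le b^{-1}\sum_iE_*g_i(X_i^*)^2\le b^{-1}E_*R^2 .$$

For $K=1$, (3.2) equals $z_t+b(R_t-R_{t+N})$, where $R_u$ is the value of $R$ with $X_u$ placed at a uniformly chosen position. We have $E_*R_u=\bar g(X_u)$, and the average of $E_*R_u^2$ over the pool is $E_*R^2$. Write
$$\Delta_t=z_t+e_t+\zeta_t,\qquad\Delta_t'=z_t+e_t+\zeta_t',\qquad e_t=E_*\Delta_t-z_t .$$
Each index belongs to at most one pair $(t,t+N)$. Summing over the pools, we obtain
$$\sum_tEe_t^2\le2n\varepsilon_n^2,\qquad\sum_tE\zeta_t^2\le2nb\varepsilon_n^2/B .$$
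By (A.3), $\|e\|_S^2\le CL\varepsilon_n^2$. The $\zeta_t$ are centered and uncorrelated, so $\|\zeta\|_S^2=\|\zeta'\|_S^2\le Cb\varepsilon_n^2/B$.

Put $\beta=\delta/(2+\delta)$. By (A.1), $\gamma(d)\le C\alpha(d+q\lfloor d/p\rfloor)^\beta$. For large $n$ we have $3L\le N$, and Lemma A.1(i) shows that $v_n$ and $\|z\|_S$ are bounded. Hence (A.3) and (G.4) give
$$E|Q(\Delta,\Delta')-Q(z,z)|\to0 .$$
The map $d\mapsto d+q\lfloor d/p\rfloor$ is strictly increasing, so Lemma A.1(ii) gives
$$|EQ(z,z)-v_n|\le C\sum_{k>L+q\lfloor L/p\rfloor}\alpha(k)^\beta+\frac Cn\sum_{d<n}d\,\alpha(d)^\beta\to0 .$$

Next, split $z=z'+z''$ according to $\psi=\psi\mathbf 1\{|\psi|\le\tau\}+\psi\mathbf 1\{|\psi|>\tau\}$. By Lemma A.1(i),
$$\|z''\|_S^2\le C\sum_{d\ge0}\min\{\tau^{-\delta},\alpha(d)^\beta\}.$$
Thus $E|Q(z,z)-Q(z',z')|\to0$ as $\tau\to\infty$, uniformly in $n$. For fixed $\tau$, Lemma A.1(iii) with $a=\alpha$ gives $\operatorname{Var}Q(z',z')\le C\tau^4L^2/n\to0$. It follows that $E|Q(z,z)-EQ(z,z)|\to0$. Finally, (G.2) and the boundedness of $v_n$ imply $n\operatorname{Var}(\hat\theta_n)-v_n\to0$. This proves the first assertion.

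For the second, take $\psi=pw_j\psi_j$ on row $j$. Then (C.1) gives (G.1). Condition (C.2) and the expansion of $\hat\theta_{jn}$ in (C.3) give (G.2). The bootstrap expansion in (C.3) gives (G.3) with $b=m$. Condition (G.4) holds because $p$ is fixed and $q\to\infty$. ∎

*Proof of Proposition 4.2.* Take $\psi_j(x)=x^2-1$. Each remainder in (C.3) is minus the square of a sample mean. Its $L^2$ norm is $O(m^{-1})$ or $O(\ell^{-1})$, and both are $o(m^{-1/2})$. The difference in (C.2) is $O(m^{-1})=o(n^{-1/2})$ in $L^2$. Conditions (C.1) and (C.4) are clear, and $n\operatorname{Var}(\hat\theta_n)=2(n-1)/n$.

Put
$$r_j=\Big(\frac{m\hat\sigma_j^2}{\ell s_j^2}\Big)^{1/2},\qquad u_j=I^{-1}\sum_i\tilde\theta_j^{(i)}-\hat\theta_n.$$
Jensen's inequality applied to (2.1) gives
$$n\bar\tau_n^2\ge p\ell\Big(p^{-1}\sum_jr_ju_j\Big)^2.\tag{A.4}$$

For each $j$, the variables $\ell(\tilde\theta_j^{(i)}-1)^2$ are $(\ell-1)$-dependent, with mean $2-1/\ell$ and bounded tenth moments. Splitting them into residue classes modulo $\ell$ shows that their average is $2+O((\ell/m)^{1/2})$ in $L^{10}$. Changing the center from $1$ to $\hat\theta_n$ alters the square root of this average by at most $\ell^{1/2}|\hat\theta_n-1|=O_P(m^{-3/5})$, for all $j$ at once. In terms of the sample central moments of row $j$,
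$$m\hat\sigma_j^2=m^{-2}\{(m-1)^2\hat\mu_{4j}-(m-1)(m-3)\hat\mu_{2j}^2\}=2+O(m^{-1/2})\quad\text{in }L^{10}.$$
A union bound now gives $\max_j|r_j-1|=O_P(p^{1/10}m^{-1/5})=o_P(m^{-1/10})$.

The averages $I^{-1}\sum_i\tilde\theta_j^{(i)}$ are independent over $j$, with mean $1-1/\ell$ and variance $O(1/m)$. Hence
$$p^{-1}\sum_j|u_j|=O_P(m^{-1/2}),\qquad p^{-1}\sum_ju_j=-\ell^{-1}+O_P(n^{-1/2}).$$
Therefore $p^{-1}\sum_jr_ju_j=-\ell^{-1}\{1+o_P(1)\}$. By (A.4), $n\bar\tau_n^2\ge\{1+o_P(1)\}p/\ell\to\infty$. ∎

### A.3. Proof of the rate of convergence

Let $\hat\mu=n^{-1}\sum_t\phi(X_t)$, $\mu=E\hat\mu$ and $\Phi_t=\phi(X_t)-\phi(X_{t+N})$. Take $\psi=\langle\nabla H(\mu),\phi\rangle$, so that $|\psi|\le1$ and $z_t=\langle\nabla H(\mu),\Phi_t\rangle$. Since $s\ge2$, the gradient $\nabla H$ is Lipschitz with constant one. Consequently
$$\big|\hat\theta_n-H(\mu)-\langle\nabla H(\mu),\hat\mu-\mu\rangle\big|\le\tfrac12\|\hat\mu-\mu\|^2.\tag{A.5}$$

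**Lemma A.2.** *We have $ES(\Phi)\le CA$, $E\|\hat\mu-\mu\|^2\le CA/n$ and*
$$E\|\hat\mu-\mu\|^4\le C(A^2/n^2+A_2/n^3).$$

*Proof.* Let $U_t=\phi(X_t)-E\phi(X_t)$, so that $\Phi_t=U_t-U_{t+N}$. By (A.2), $|E\langle U_t,U_u\rangle|\le Ca(|t-u|)$, which gives the first two bounds. Applying (A.2) to $U_t$ and $MU_u$, for operators $M$ of Hilbert–Schmidt norm one, also gives $\|E\,U_t\otimes U_u\|\le Ca(|t-u|)$.

Expand $E\|\sum_tU_t\|^4$. In each term, sort the indices as $t_1\le\dots\le t_4$ and let $d$ be the largest spacing. If this is the first or last spacing, the term is the expected inner product of the isolated $U_t$ with a bounded function of the other three. It is then at most $Ca(d)$ in absolute value.

If it is the middle spacing, the term is an expected inner product, in $\mathbb R$ or $\mathbb H\otimes\mathbb H$, of a product of the first two variables with a product of the last two. By (A.2) it is at most $Ca(d)+Ca(t_2-t_1)a(t_4-t_3)$ in absolute value. Summation gives $C(nA_2+n^2A^2)$. ∎

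**Remark A.3.** Under the mixing condition in (G.1), $A=O(1)$ and $A_2=o(n^2)$. Hence (A.5) and Lemma A.2 give (G.2). Expanding $H$ about $\hat\mu$ bounds the conditional variance in (G.3), for the pooled version, by $C(b^{-2}+b^{-1}\|\hat\mu-\mu\|^2)$. Thus (G.3) holds with $\varepsilon_n^2=C(b^{-1}+n^{-1})$, and Theorem 4.1 allows $b\to\infty$ arbitrarily slowly.

The next lemma gives the effect of the two extrapolations. Its point is that the error of order $b^{-(s-1)/2}$ is *linear* in $\Phi_t$, so that mixing still produces cancellation.

**Lemma A.4.** *Let $K\ge s-1$ and $\eta=b^{-(s-1)/2}$. In the pooled version, $|\Delta_t|\le C$. There is a function $G$ of the data, with values in $\mathbb H$ and not depending on $t$, such that*
$$\big|E_*\Delta_t-\langle G,\Phi_t\rangle\big|\le C\eta^2,\qquad\|G-\nabla H(\hat\mu)\|\le C\eta .$$

*Proof.* Note that $K\ge s_0$ and $k_r\ge b/(2K)$. Put
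$$\mu_r^*=k_r^{-1}\Big\{K\phi(X_0^*)+\sum_{i=1}^{k_r-K}\phi(X_i^*)\Big\}.$$
Then $T(\mathcal S_{r,i}(x))=H\big(\mu_r^*+ik_r^{-1}\{\phi(x)-\phi(X_0^*)\}\big)$. Expand this about $\mu_r^*$ to order $s_0$; the remainder is $O(k_r^{-s})$. In (3.2), the constant terms cancel between $x=X_t$ and $x=X_{t+N}$. The terms of orders $2,\dots,s_0$ vanish by the second identity in (3.1). Hence (3.2) equals
$$\Big\langle\sum_rc_r\nabla H(\mu_r^*),\Phi_t\Big\rangle+O(b^{1-s}),$$
uniformly over the data and the draws. This proves the first two claims, with $G=\sum_rc_rE_*\nabla H(\mu_r^*)$.

Given the data, the variables $V_i=\phi(X_i^*)-\hat\mu$ are i.i.d., centered and bounded, and
$$\mu_r^*-\hat\mu=k_r^{-1}(KV_0+V_1+\dots+V_{k_r-K}).$$
The Marcinkiewicz–Zygmund inequality in Hilbert space gives $E_*\|\mu_r^*-\hat\mu\|^{s-1}\le C\eta$. This bounds the expected remainder when $\nabla H$ is expanded about $\hat\mu$ to order $s_0-1$.

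Consider the term of order $j$ in that expansion, where $1\le j\le s_0-1$, and expand it by multilinearity. A product has mean zero unless every index occurring in it occurs at least twice. A pattern with $\nu$ distinct positive indices occurs $(k_r-K)(k_r-K-1)\cdots(k_r-K-\nu+1)$ times, and only $\nu\le j/2$ contributes. The expected term is therefore a linear combination of $k_r^{-1},\dots,k_r^{-j}$, with coefficients not depending on $r$. The first identity in (3.1) removes all these terms and leaves $\nabla H(\hat\mu)$. ∎

*Proof of Theorem 4.3.* Let $g_t=\langle G,\Phi_t\rangle$ and $\bar\Delta_t=E_*\Delta_t$. The moving-sum form of $F_L$ shows that $S(\langle w,\Phi\rangle)\le\|w\|^2S(\Phi)$ for every $w\in\mathbb H$, even one that depends on the data. By Lemma A.4, $\|G\|\le C$ and $\|G-\nabla H(\mu)\|\le C\eta+\|\hat\mu-\mu\|$. Also $S(\Phi)\le CL$, so $E\{S(\Phi)^2\}\le CLA$. Now (A.3) and Lemma A.2 give
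$$E|Q(g,g)-Q(z,z)|\le CE\big[(\eta+\|\hat\mu-\mu\|)S(\Phi)\big]\le CA\big(\eta+\sqrt{L/n}\big).\tag{A.6}$$

Next, $\|g\|_S^2\le CA$. Since $L\le Ab^{s-1}=A\eta^{-2}$, we have $\|\bar\Delta-g\|_S^2\le CL\eta^4\le CA\eta^2$. Thus $\|\bar\Delta\|_S^2\le CA$ and
$$E|Q(\bar\Delta,\bar\Delta)-Q(g,g)|\le CA\eta.\tag{A.7}$$

Given the data, the variables $\zeta_t=\Delta_t-\bar\Delta_t$ and $\zeta_t'=\Delta_t'-\bar\Delta_t$ are independent, centered and bounded. Hence $E_*Q(\zeta,\zeta')^2\le CL/N$. Let $\Lambda$ be the matrix with entries $\lambda((t-u)/L)$. The matrices of $2NF_L$ and $2NF_{2L}$ are nonnegative definite with norm at most $2L$, so $\|\Lambda x\|^2\le CLN\,S(x)$. Therefore
$$E_*Q(\bar\Delta,\zeta+\zeta')^2\le CN^{-2}\|\Lambda\bar\Delta\|^2\le CL\,S(\bar\Delta)/N.$$
As $A\ge1$, it follows that
$$E|Q(\Delta,\Delta')-Q(\bar\Delta,\bar\Delta)|\le CA\sqrt{L/n}.\tag{A.8}$$

We have $\gamma(d)\le Ca(d)$ and $\sum_dd\,a(d)\le(AA_2)^{1/2}\le(nA_2)^{1/2}$. Lemma A.1 then gives
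$$E|Q(z,z)-v_n|\le C\Big\{A\sqrt{L/n}+\sqrt{A_2/n}+\sum_{L<d<n}a(d)\Big\}.\tag{A.9}$$

It remains to compare $v_n$ with the target. Put $y=A^2/n+A_2/n^2$. By (A.5) and Lemma A.2,
$$|n\operatorname{Var}(\hat\theta_n)-v_n|\le C\{(Ay)^{1/2}+y\}.$$
Since $A\le n$ and $A_2\le n^2A$, we have $y\le2A$. Telescoping the cubes of the partial sums of $a$ gives $A^3\le3A_2$, and so $Ay\le4A_2/n$. The last display is thus at most $C(A_2/n)^{1/2}$. Adding (A.6)–(A.9) completes the proof. ∎

### A.4. Proof of Theorem 4.4

#### A.4.1. Upper bounds

In case (a), apply Theorem 4.3 with $a(d)=\mathbf 1\{d<D\}$ and $L=D$. Then $A=D$ and $A_2\le D^3$.

In case (b), let $\ell=\lceil2\kappa^{-1}\log n\rceil$. By subadditivity, $D(\ell)\asymp D$. Take $a(d)=e^{-\kappa d}$ for $d<D(\ell)$, and $a(d)=\min\{e^{-\kappa d},n^{-2}\}$ otherwise. Then $A$ and $A_2$ are bounded. With $L=\min\{D(\ell),\lfloor b^{s-1}\rfloor\}$, the tail sum in Theorem 4.3 is at most $n^{-1}+Cb^{-(s-1)/2}$.

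If $b<K^2$ or $3L>N$, the asserted rate is at least $cA$ in either case. The estimator zero attains it, since $n\operatorname{Var}(\hat\theta_n)\le nE\|\hat\mu-\mu\|^2\le CA$.

#### A.4.2. Lower bounds

We use Le Cam's bound in the following form. Suppose that $n\operatorname{Var}(\hat\theta_n)\le x$ on the support of one prior and $n\operatorname{Var}(\hat\theta_n)\ge x+g$ on the support of another. If the two laws of the information available to the procedure are within total variation distance $1/2$, then the minimax risk is at least $g/4$. By Pinsker's inequality, a Kullback–Leibler divergence of at most $1/2$ suffices.

*A stationary series with large clusters.* Let $\ell=m_0+1$ and $D=D(\ell)$. Take i.i.d. uniform variables $\Pi_v$ and, independently, i.i.d. marks $Z_v$. Let $\tau(v)$ be the position of the maximum of $\Pi$ on $[v,v+m_0]$, and set $Y_v=Z_{\tau(v)}$. This series is stationary and $m_0$-dependent, and
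$$P\{\tau(v)=\tau(v+k)\}=(\ell-k)_+/(\ell+k),\qquad k\ge0.\tag{A.10}$$
In particular, the expected number of distinct values of $\tau$ on $\ell$ consecutive slots is at most $1+2(\ell-1)/(\ell+1)\le3$.

The observed slots can be covered by at most $3n/D$ intervals of $\ell$ slots:

- If $\ell\le p$, then $m\lceil p/\ell\rceil$ intervals suffice, and $D\le\ell$.
- If $p<\ell\le p+q$, then $m$ intervals suffice, and $D\le p$.
- If $\ell>p+q$, then $\lceil m(p+q)/\ell\rceil$ intervals suffice, and $D\le\min\{n,\,2p\ell/(p+q)\}$.

Hence the number $J$ of distinct values of $\tau$ on the observed slots satisfies $EJ\le9n/D$.

Let $nW$ be the expected number of ordered pairs of observed slots that share a value of $\tau$, including pairs of equal slots. There are at least $n^2/J$ such pairs, and in each the observation indices differ by less than $D$. Using Jensen's inequality, and conditioning on $\Pi$, we obtain
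$$D/9\le W\le2D,\qquad n\operatorname{Var}\Big\{n^{-1}\sum_tf(X_t)\Big\}=W\operatorname{Var}f(Z_0)\tag{A.11}$$
for every bounded $f$. Below, $\mathbf e_0,\mathbf e_1,\dots$ is an orthonormal sequence in $\mathbb H$.

*The first term in (a).* Take Bernoulli marks, $\phi(x)=x\mathbf e_0$ and $H(w)=\langle w,\mathbf e_0\rangle$. Compare the success probabilities $\pi_0=1/4$ and $\pi_1=1/4+(D/n)^{1/2}/10$. Even if $\Pi$ is revealed, the divergence between the two laws of the data is at most
$$EJ\,\frac{(\pi_1-\pi_0)^2}{\pi_0(1-\pi_0)}\le0.48 .$$
The function $H$ is the same in both cases, so the fits add no information. By (A.11), the targets $W\pi_i(1-\pi_i)$ differ by at least $cD(D/n)^{1/2}$, as required.

*The second term in (a).* Put $\rho=(8b)^{-1/2}$, and let $c_1>0$ be a small constant depending on $s$. If $D/n>c_1\rho^2$, then $b^{-(s-1)/2}\le b^{-1/2}\le C(D/n)^{1/2}$, and the preceding bound suffices. Assume therefore that $D/n\le c_1\rho^2$.

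Take marks $(\sigma,i)$ uniform on $\{-1,1\}\times\{1,\dots,2b\}$, and let $\phi(\sigma,i)=(\sigma\mathbf e_0+\mathbf e_i)/\sqrt2$. Each of the coordinates $1,\dots,2b$ of $\mu$ equals $1/(2\sqrt2\,b)$. A linear combination of at most $b$ features vanishes in at least $b$ of these coordinates. Thus *every small fit evaluates $H$ at distance at least $\rho$ from $\mu$*.

Fix a smooth function $\chi$ equal to one on $[0,1/4]$ and to zero on $[1,\infty)$. For $\omega\in\{0,1\}$ and $\nu\in[-1,1]$, define
$$H_{\omega,\nu}(w)=\tfrac12\langle w,\mathbf e_0\rangle+c_0\rho^s\chi\Big(\frac{\|w-\mu\|^2}{\rho^2}\Big)\Big\{\nu+\omega\frac{\langle w-\mu,\mathbf e_0\rangle}\rho\Big\}.$$
The $j$th derivative of the second summand has norm at most $C_jc_0\rho^{s-j}$. Using this for $j\le s_0+1$ shows that all these functions define $s$-smooth estimators, once $c_0=c_0(s)$ is small. The two priors take $\omega=0$ and $\omega=1$, with $\nu$ uniform on $[-1,1]$ in both.

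Put $U=\langle\hat\mu,\mathbf e_0\rangle$. Then $EU=0$, and $\operatorname{Var}U=W/(2n)\asymp D/n$ by (A.11). Taylor's formula gives
$$\hat\theta_n=c_0\rho^s\nu+\big(\tfrac12+c_0\omega\rho^{s-1}\big)U+R,\qquad|R|\le Cc_0\rho^{s-2}\|\hat\mu-\mu\|^2 .$$
By Lemma A.2, $(ER^2)^{1/2}\le Cc_0\rho^{s-2}D/n$. For small $c_1$, this is at most $\frac14c_0\rho^{s-1}(\operatorname{Var}U)^{1/2}$. The ratio of the standard deviations of $\hat\theta_n$ and $U$ is then at most $\frac12+\frac14c_0\rho^{s-1}$ under the first prior, and at least $\frac12+\frac34c_0\rho^{s-1}$ under the second. Hence the targets are separated by at least $cD\rho^{s-1}$.

The data have the same law under both priors, and every small fit returns the same value. Only $\hat\theta_n$ can distinguish the priors. On the event $\|\hat\mu-\mu\|\le\rho/2$,
$$\hat\theta_n=U/2+c_0\rho^s(\nu+\omega U/\rho).$$
Given such data, its two laws are uniform distributions at total variation distance at most $|U|/(2\rho)$. The overall distance is therefore at most
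$$P(\|\hat\mu-\mu\|>\rho/2)+\frac{E|U|}{2\rho}\le C\big(c_1+\sqrt{c_1}\big)\le\frac12$$
for small $c_1$. The risk is at least $cDb^{-(s-1)/2}$, and (a) is proved.

*Part (b).* The class contains all i.i.d. series. The constructions above with $m_0=0$ give the lower bound $c(n^{-1/2}+b^{-(s-1)/2})$. Now let $\ell=\lceil(4\kappa)^{-1}\log n\rceil$ and $D'=D(\ell)\asymp D$. It remains to obtain the bound $c(D'/n)^{1/2}$, and we may assume that $D'\ge18$.

Compare the centered stationary Gaussian series with covariances
$$\mathbf 1\{k=0\}+\omega(1-|k|/\ell)_+,\qquad\omega=0\quad\text{or}\quad\omega=c_2(nD')^{-1/2},$$
where $c_2\le1$. For Gaussian series, $\alpha(k)$ is at most the largest correlation between linear combinations of the past and the future at distance $k$ [Kolmogorov and Rozanov (1960)]. Here that correlation is zero for $k\ge\ell$. For $1\le k<\ell$ it is at most $\omega\ell$, because the triangular kernel is nonnegative definite with operator norm at most $\ell$. If $c_2=c_2(\kappa)$ is small, then $\omega\ell\le n^{-1/4}\le e^{-\kappa(\ell-1)}$. Both series therefore belong to $\mathcal P$.

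Let $\Sigma$ be the triangular kernel restricted to the observed slots. It has at most $2D'$ nonzero entries in each row. The divergence of the second law of the data from the first is
$$\tfrac12\{\omega\operatorname{tr}\Sigma-\log\det(\mathrm{Id}+\omega\Sigma)\}\le\tfrac14\omega^2\operatorname{tr}\Sigma^2\le c_2^2/2\le1/2 .$$

Take $\phi(x)=\operatorname{sign}(x)\mathbf e_0$ and $H(w)=\langle w,\mathbf e_0\rangle$. The triangular kernel dominates (A.10), so (A.11) gives $\sum_{t\ne u}\Sigma_{tu}\ge n(D'/9-1)\ge nD'/18$. The two targets thus differ by
$$\frac2{\pi n}\sum_{t\ne u}\arcsin\frac{\omega\Sigma_{tu}}{1+\omega}\ge\frac{\omega D'}{18\pi}=c\sqrt{D'/n}.$$
Le Cam's bound completes the proof. ∎

## References

Bickel, P. J. and Yahav, J. A. (1988). Richardson extrapolation and the bootstrap. *J. Amer. Statist. Assoc.* **83** 387–393.

Davydov, Yu. A. (1968). Convergence of distributions generated by stationary stochastic processes. *Theory Probab. Appl.* **13** 691–696.

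Dehling, H. and Philipp, W. (1982). Almost sure invariance principles for weakly dependent vector-valued random variables. *Ann. Probab.* **10** 689–701.

Dudek, A. E., Leśkow, J., Paparoditis, E. and Politis, D. N. (2014). A generalized block bootstrap for seasonal time series. *J. Time Series Anal.* **35** 89–114.

Efron, B. (2014). Estimation and accuracy after model selection. *J. Amer. Statist. Assoc.* **109** 991–1007.

Jiao, J. and Han, Y. (2020). Bias correction with jackknife, bootstrap, and Taylor series. *IEEE Trans. Inform. Theory* **66** 4392–4418.

Kleiner, A., Talwalkar, A., Sarkar, P. and Jordan, M. I. (2014). A scalable bootstrap for massive data. *J. R. Stat. Soc. Ser. B* **76** 795–816.

Kolmogorov, A. N. and Rozanov, Yu. A. (1960). On strong mixing conditions for stationary Gaussian processes. *Theory Probab. Appl.* **5** 204–208.

Koltchinskii, V. (2022). Estimation of smooth functionals of covariance operators: jackknife bias reduction and bounds in terms of effective rank. arXiv:2205.10280.

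Lahiri, S. N., Spiegelman, C., Appiah, J. and Rilett, L. (2012). Gap bootstrap methods for massive data sets with an application to transportation engineering. *Ann. Appl. Stat.* **6** 1552–1587.

Leśkow, J. and Synowiecki, R. (2010). On bootstrapping periodic random arrays with increasing period. *Metrika* **71** 253–279.

Politis, D. N. (2024). Scalable subsampling: computation, aggregation and inference. *Biometrika* **111**. arXiv:2112.06434.

Politis, D. N. and Romano, J. P. (1995). Bias-corrected nonparametric spectral estimation. *J. Time Series Anal.* **16** 67–103.

Sengupta, S., Volgushev, S. and Shao, X. (2016). A subsampled double bootstrap for massive data. *J. Amer. Statist. Assoc.* **111** 1222–1232.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation.* Springer, New York.

Wager, S., Hastie, T. and Efron, B. (2014). Confidence intervals for random forests: the jackknife and the infinitesimal jackknife. *J. Mach. Learn. Res.* **15** 1625–1651.

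Wu, S., Zhu, X. and Wang, H. (2023). Subsampling and jackknifing: a practically convenient solution for large data analysis with limited computational resources. arXiv:2304.06231.

Zou, T., Li, X., Liang, X. and Wang, H. (2021). On the subbagging estimation for massive data. arXiv:2103.00631.
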